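# Multi-Class Classification from Multiple Unlabeled Datasets with Only the Order of the Class Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-class classifier can be trained from unlabeled datasets whose class priors are known. Wei et al. (2024) observed in experiments that the numerical values of these priors seem to matter much less than their order within each set. We ask whether the order alone is enough, and we determine its exact statistical price. Consider $k\ge3$ classes, $m$ sets of $n$ points with random class priors, and a hypothesis class of VC dimension $d$. Under two non-degeneracy conditions, the minimax excess balanced risk is of order

$$\sqrt{\frac{d}{mn}}+\frac1m+\frac{1}{\sqrt n\,\log^{3/2}(2+m/\sqrt n)}+\frac1{n^2},$$

capped at one. Our method needs only the dominant class of each set, and our lower bound holds even when full rankings are given. Thus, unlike in the binary case, no fixed set size permits consistent learning, although the remaining error is only of order $n^{-2}$. Given $N$ points in total, it is optimal to collect about $N^{1/3}$ sets. If $d\ge N^{1/3}$, their dominant classes yield the same rate as labeling all $N$ points.

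## 1 Introduction

Weakly supervised learning replaces individual labels by cheaper information. In *multi-class classification from multiple unlabeled datasets* (MCMU), this information is the vector of class priors of each dataset (Tang et al., 2022; Wei et al., 2024). Exact priors can still be hard to obtain. One often knows which party leads in a district, or which disease is most common in a hospital, without knowing any percentages.

An experiment of Wei et al. (2024, Appendix F.1) suggests that such knowledge might suffice. They drew a random prior matrix and corrupted it in two ways. When every row was moved halfway toward the uniform vector, their risk-consistent method kept an accuracy of about 95% on MNIST. When the corruption changed the order of the entries within rows, the accuracy fell as low as 68%. They concluded that the order appears to be the more influential factor. This leads to our question:

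> *If we discard the class priors and keep only their order within each set, how well can we learn?*

For two classes and the balanced risk, the answer is known. Pooling the sets by dominant class gives two mixtures with ordered priors, and these determine the optimal classifier (du Plessis et al., 2013; Menon et al., 2015). This works even with one point per set.

With three or more classes, the learner must also find out how much of a third class has leaked into each of two competing classes. The order reveals this through the location of the *walls* on which two priors are equal. A wall must be located from sets whose own positions are seen only through $n$ samples. We show that this task determines the price of ordinal supervision.

**Table 1:** Comparison with earlier studies. In place of anchor points or irreducibility, we assume random priors with a bounded density (Section 2.4).

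| Study | 3+ classes | No numerical priors | No anchors or irreducibility | Theoretical guarantee | Matching lower bound |
|---|---|---|---|---|---|
| Tang et al. (2022); Wei et al. (2024) | ✓ | × | ✓ | ✓ | × |
| Menon et al. (2015); Xie et al. (2024) | × | ✓ | ✓ | ✓ | × |
| Wu et al. (2023) | × | ✓ | × | ✓ | × |
| Katz-Samuels et al. (2019); Roberts et al. (2022) | ✓ | ✓ | × | ✓ | × |
| Shiku et al. (2025) | ✓ | ✓ | n/a | × | × |
| This paper | ✓ | ✓ | ✓ | ✓ | ✓ |

Our contributions are as follows.

- We propose a *dominant-class method* (DCM) and bound its excess risk. The hypothesis class may be misspecified, and the class-conditional distributions may overlap everywhere.
- We prove a lower bound that matches in all regimes of $m$, $n$ and $d$, including the logarithm. It shows that full rankings give no better rate than dominant classes.
- We derive the $n^{-2}$ error floor and the optimal division of a data budget. We also show that our rank condition cannot be dropped.
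- We obtain a risk bound for learning from majority labels (Shiku et al., 2025), which to our knowledge is the first in the multi-class case.

## 2 Related Studies and Problem Setting

This section fixes notation, reviews the closest work, and states the problem.

### 2.1 Multi-Class Classification with the Balanced Risk

Let $k\ge 3$, and let $P_1,\dots,P_k$ be the class-conditional distributions on a space $\mathcal X$. A classifier $h:\mathcal X\to[k]$ has confusion matrix $C(h)_{jl}=P_j(h(x)=l)$. Its *balanced risk*, the error under a uniform test prior, is

$$R(h)=1-\tfrac1k\operatorname{tr}C(h).$$

We compete with a class $\mathcal H$ for which the sets $\{x:h(x)=j\}$, with $h\in\mathcal H$ and $j\in[k]$, have VC dimension at most $d$, where $d\ge1$. We adopt the usual measurability conventions and write $\mathcal E(h)=R(h)-\inf_{h'\in\mathcal H}R(h')$.

Let $\Delta\subset\mathbb R^k$ be the probability simplex, $u=\mathbf 1/k$ its center, and $U$ the uniform distribution on $\Delta$. Let $e_j$ be the standard basis vectors, $J=\mathbf 1\mathbf 1^\top/k$ and $\Pi=I-J$. Norms are Euclidean or Frobenius unless indicated otherwise.

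### 2.2 Previous Studies on Classification without Exact Class Priors

With known priors, Tang et al. (2022) and Wei et al. (2024) extended the binary methods of Lu et al. (2019; 2021) to many classes. Ordinal information has mainly been studied for two classes. Hope & Shahaf (2016) used rough constraints on proportions. Xie et al. (2024) optimized the AUC given an ordering of the sets. Wu et al. (2023) estimated the priors from one comparison under irreducibility.

For many classes, unknown mixing proportions generally prevent identification of the Bayes classifier (Bakshi & Maity, 2023). Joint irreducibility (Katz-Samuels et al., 2019) or anchor regions (Roberts et al., 2022) allow the mixtures to be separated.

The closest setting to ours is *learning from majority label* (Shiku et al., 2025), where each bag is annotated with the most frequent of its hidden labels. That work trains a network by counting its predictions within bags, and evaluates it empirically.

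### 2.3 Polynomial Methods for Mixing Distributions

Pairing unbiased polynomial estimators with moment-matching lower bounds is an established strategy (Lepski et al., 1999; Wu & Yang, 2019). Polynomial methods have also been applied to binomial mixtures (Tian et al., 2017; Vinayak et al., 2019; Lee & Kennedy, 2026), where $n$ trials determine the mixing distribution only to Wasserstein distance of order $1/n$.

A wall is an *edge* of the distribution of priors that share a dominant class. Our problem is therefore related to support estimation under Gaussian noise (Goldenshluger & Tsybakov, 2004; Brunel et al., 2021). We use the classical fact that polynomials of degree $L$ resolve an edge at scale $L^{-2}$ (Szegő, 1975). We also borrow pair co-occurrence matrices from spectral learning (Anandkumar et al., 2012), and the use of a classifier with an invertible confusion matrix from Lipton et al. (2018).

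### 2.4 Classification from the Order of the Class Priors

Hidden prior vectors $\theta^{(1)},\dots,\theta^{(m)}$ are drawn independently from an unknown distribution $\mu$ on $\Delta$. Set $i$ consists of $n$ independent points $x_{i,1},\dots,x_{i,n}$ from $P_{\theta^{(i)}}$, where $P_\theta=\sum_j\theta_jP_j$. With each set, the learner receives either its *dominant class* $t(\theta)=\arg\max_j\theta_j$ or the full *ranking* of the coordinates of $\theta$. We make two assumptions.

- **(A1) Diverse priors.** The density $d\mu/dU$ is at most $\Lambda$ on $\Delta$, and at least $1/\Lambda$ on $\{\theta\in\Delta:\|\theta-u\|\le r\}$.
- **(A2) Distinguishable classes.** Some $h\in\mathcal H$ satisfies $\sigma_{\min}(C(h))\ge\gamma$.

Under (A1), ties have probability zero. The rows of the random matrix of Wei et al. (2024) have density proportional to $(\max_j\theta_j)^{-k}$, so they satisfy (A1). If some $h\in\mathcal H$ has accuracy at least $1/2+a$ on every class, diagonal dominance gives (A2) with $\gamma=2a/\sqrt k$.

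Constants, including those in $\lesssim$ and $\asymp$, depend only on $k,\Lambda,r,\gamma$. Our results are expressed through

$$\psi(m,n)=\frac1m+\frac1{\sqrt n\,\log^{3/2}(2+m/\sqrt n)}+\frac1{n^2}.$$

## 3 The Proposed Dominant-Class Method

Assume $m\ge3$ and $n\ge2$. DCM uses three disjoint groups of $m_0=\lfloor m/3\rfloor$ sets. The first selects a *probe* classifier that distinguishes the classes without naming them. The second locates the walls in the coordinates given by the probe. The third trains the final classifier. None of the steps requires knowledge of $\Lambda$, $r$ or $\gamma$.

### 3.1 Selecting a Probe via Pairs of Points

For a group of sets, define the $k\times k$ matrix

$$\widehat S(h,h')=\frac1{m_0\lfloor n/2\rfloor}\sum_{i}\sum_{v=1}^{\lfloor n/2\rfloor}e_{h(x_{i,2v-1})}\,e_{h'(x_{i,2v})}^\top .$$

Let $h_0\in\mathcal H$ maximize $\sigma_{\min}(\widehat S(h,h))$ on the first group, and write $C_0=C(h_0)$.

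**Lemma 3.1.** *There is a constant $\gamma_0>0$ such that $\Pr(\sigma_{\min}(C_0)<\gamma_0)\lesssim\sqrt{d/(mn)}+1/m$.*

The proof is in Appendix A. Throughout Section 3.2 we condition on a probe with $\sigma_{\min}(C_0)\ge\gamma_0$.

### 3.2 Locating the Walls via Block Majorities

Let $\mathcal W=\{W\in\mathbb R^{k\times k}:W\mathbf 1=0,\ \|W\|=1/2\}$. We read $W_{aj}$ as the score that a point with $h_0(x)=a$ gives to class $j$. In a set with prior $\theta$, the mean margin of the dominant class over class $l$ is

$$M_l(W,\theta)=\theta^\top C_0W(e_{t(\theta)}-e_l)\in[-1,1].$$

Our target is $W^\star=\lambda C_0^{-1}\Pi$, where $\lambda\asymp1$ is the positive number that makes $\|W^\star\|=1/2$. Its margins are $\lambda(\theta_{t(\theta)}-\theta_l)\ge0$. Every other matrix makes mistakes at least in proportion to its distance from $W^\star$.

**Lemma 3.2.** *For all $W\in\mathcal W$,*
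$$\operatorname{err}(W):=\mu\Big\{\theta:\min_{l\ne t(\theta)}M_l(W,\theta)\le0\Big\}\gtrsim\|W-W^\star\|.$$

The proof is in Appendix B.1. Empirical margins have noise of order $n^{-1/2}$, which blurs the walls. To see below this scale, we construct a loss whose *expectation* is a much sharper step function.

Let $p_j$ be the Legendre polynomials on $[0,1]$, normalized by $p_j(1)=1$. For an integer $L\ge1$, define $K_L$ and the coefficients $q_i$ by

$$K_L(s)=\frac1{L^2}\sum_{j=0}^{L-1}(2j+1)p_j(s),\qquad K_L(1+z)^2=\sum_{i=0}^{2L-2}q_iz^i .$$

Given $n$ votes in $\{\pm1\}$, form $2L-1$ disjoint blocks of odd size $b$. Let $V_0,\dots,V_{2L-2}\in\{\pm1\}$ be the block majorities, and set

$$G=(1-V_0)\sum_{i=0}^{2L-2}q_i\prod_{v=1}^{i}(-V_v),\qquad \delta=\frac1{L^2\sqrt b}. \tag{1}$$

**Lemma 3.3.** *Suppose the votes are i.i.d. with mean $x\in[-1,1]$. Write $g(x)=\mathbb EG$ and $\varphi(x)=\mathbb EV_0$. Then:*

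1. *$g\ge0$ everywhere, $g\ge1$ on $[-1,0]$, and $\int_{-\delta}^1g\le17\delta$.*
2. *$|G|\le2e^{4L}$ and $\mathbb EG^2\le2e^{8L}(1-\varphi(x))$. Moreover, $\varphi$ is increasing and $\int_0^1(1-\varphi)\le2L^2\delta$.*

The proof is in Appendix B.2. A larger $L$ improves the resolution $\delta$ at an exponential cost in variance. We balance the two by choosing

$$L=\min\Big\{\Big\lceil\frac{\log(2+m_0/\sqrt n)}{12}\Big\rceil,\Big\lfloor\frac n2\Big\rfloor\Big\},\qquad b=\text{the largest odd integer}\le\min\Big\{\frac n{2L},\,m_0^2\Big\}. \tag{2}$$

Consider a set with dominant class $t$. For each $l\ne t$, let each point $x$ cast an independent random vote with mean $W_{h_0(x),t}-W_{h_0(x),l}$. Given $\theta$, these votes are i.i.d. with mean $M_l(W,\theta)$. The loss $\ell(W)$ of the set is the sum of the resulting $k-1$ values of $G$.

Let $\mathcal N$ be a maximal $\delta/2$-separated subset of $\mathcal W$. Let $\widehat W\in\mathcal N$ minimize the average loss over the second group.

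**Lemma 3.4.** $\mathbb E\|\widehat W-W^\star\|\lesssim\psi(m,n)$.

The proof is in Appendix B.3.

### 3.3 Recovering the Risk via a Trace

Compute $\widehat S$ on the third group and output

$$\widehat h\in\arg\max_{h\in\mathcal H}\ \operatorname{tr}\Big[\big(\widehat S(h_0,h_0)(\widehat W+J)\big)^{-1}\widehat S(h_0,h)\Big]. \tag{3}$$

If the inverse does not exist, output $h_0$. This step is ordinary cost-sensitive empirical risk minimization.

The matrix inside the trace estimates $(\lambda\Pi+J)^{-1}C(h)$. Multiplication by $\lambda\Pi+J$ rescales priors about $u$, which is exactly the order-preserving corruption of Wei et al. (2024). The order cannot reveal $\lambda$, but the trace is a decreasing affine function of $R(h)$ for every $\lambda>0$.

---
**Algorithm 1** DCM

**Input:** the class $\mathcal H$, and $m$ unlabeled sets with their dominant classes.

1. **Split** the sets into three groups, and choose $L$ and $b$ by Eq. (2).
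2. **Select** the probe $h_0$ on the first group.
3. **Minimize** the average of $\ell(W)$ over $W\in\mathcal N$ on the second group.
4. **Solve** Eq. (3) on the third group.

**Output:** $\widehat h$.

---

**Theorem 3.5.** *Under (A1) and (A2), DCM satisfies*
$$\mathbb E\,\mathcal E(\widehat h)\lesssim\sqrt{\frac d{mn}}+\psi(m,n).$$

The proof is in Appendix B.4. The method also tolerates occasional errors in the reported class.

**Corollary 3.6.** *Let $m'\in[m_0]$. Suppose the annotated sets are i.i.d., and the reported class differs from $t(\theta)$ with probability $\lesssim1/m'$. If $m'$ replaces $m_0$ in Eq. (2), then Theorem 3.5 holds with $\psi(m',n)$ in place of $\psi(m,n)$. In particular, if each set is annotated with a most frequent class among its $n$ hidden labels, DCM attains*
$$\mathbb E\,\mathcal E(\widehat h)\lesssim\sqrt{d/(mn)}+1/m+1/\sqrt n.$$

The proof is in Appendix B.5. We do not claim that this last rate is optimal for majority labels.

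## 4 Optimality of the Proposed Method

### 4.1 A Matching Lower Bound

Call $\mathcal H$ *$d'$-rich* if there are distinct points $a_1,\dots,a_k,a'_1,\dots,a'_{d'}$ on which $\mathcal H$ realizes every labeling with $h(a_j)=j$ and $h(a'_i)\in\{1,2\}$. For example, linear classifiers on $\mathbb R^p$ with $p\ge2k$ are $(p-k)$-rich and have $d\asymp p$.

**Theorem 4.1.** *Let $\mathcal H$ be $d'$-rich with $d'\ge1$, and let $\Lambda\ge2$, $r>0$ and $\gamma\le1/(3\sqrt k)$. For all $m,n\ge1$ and every learner that receives full rankings, there is an instance satisfying (A1) and (A2) on which*
$$\mathbb E\,\mathcal E(\widehat h)\gtrsim\min\Big\{1,\sqrt{\frac{d'}{mn}}+\psi(m,n)\Big\}.$$
*The learner may be randomized and may output a classifier outside $\mathcal H$. The instance has $1/2\le d\mu/dU\le2$ on all of $\Delta$.*

The proof is in Appendices C.1–C.3. We leak a small amount of class 3 into class 1 or into class 2, which moves the walls. We then adjust $\mu$ so that this movement is invisible to all low-degree moments, for all $k!$ rankings at once.

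### 4.2 On the Number and Size of the Sets

Let $\mathfrak M(m,n)$ be the minimax expected excess risk under (A1) and (A2), for either type of annotation.

**Corollary 4.2.** *In the setting of Theorem 4.1, suppose $d'\asymp d$. Then*
$$\mathfrak M(m,n)\asymp\min\{1,\sqrt{d/(mn)}+\psi(m,n)\}.$$
*Consequently,*
$$\lim_{m\to\infty}\mathfrak M(m,n)\asymp\frac1{n^2},\qquad \min_{mn\le N}\mathfrak M(m,n)\asymp\min\Big\{1,\sqrt{\frac dN}+N^{-1/3}\Big\}.$$
*The second rate is attained with $m\asymp N^{1/3}$ and $n\asymp N^{2/3}$.*

The proof is in Appendix C.4. Reaching a small excess risk $\varepsilon$ therefore takes $\Theta(d/\varepsilon^2+1/\varepsilon^3)$ points. The first term is needed even with fully labeled data. The second is the price of knowing only the order, and it does not grow with the model.

### 4.3 On the Rank Condition

With a known prior matrix of full column rank, unbiased risk estimation needs no assumption on $P_1,\dots,P_k$. With only the order, some assumption is necessary.

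**Proposition 4.3.** *Let $\mathcal X=\{0,1\}$, let $\mathcal H$ contain all classifiers, and let $\Lambda=2$ and $r=1/(2k)$. Under (A1) alone, the minimax excess risk with full rankings is at least a positive constant, uniformly in $m$ and $n$.*

The proof is in Appendix D.

## 5 Conclusion

We determined the minimax rate of multi-class classification from unlabeled sets annotated only by the order of their class priors. Consistent learning is possible exactly when both the number and the size of the sets grow, and the dominant class alone attains the optimal rate.

Our results concern the balanced risk and a fixed number of classes. We have not optimized the dependence on $k$, and we report no experiments. DCM searches a net of size $\delta^{-O(k^2)}$ and optimizes over $\mathcal H$, so a practical method with the same guarantee remains to be found.

## References

- A. Anandkumar, D. Hsu, S. Kakade. A method of moments for mixture models and hidden Markov models. COLT, 2012.
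- S. Bakshi, S. Maity. Bayes classifier cannot be learned from noisy responses with unknown noise rates. arXiv:2304.06574, 2023.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.
- V.-E. Brunel, J. Klusowski, D. Yang. Estimation of convex supports from noisy measurements. Bernoulli, 2021.
- M. du Plessis, G. Niu, M. Sugiyama. Clustering unclustered data: Unsupervised binary labeling of two datasets having different class balances. TAAI, 2013.
- A. Goldenshluger, A. Tsybakov. Estimating the endpoint of a distribution in the presence of additive observation errors. Statist. Probab. Lett., 2004.
- T. Hope, D. Shahaf. Ballpark learning: Estimating labels from rough group comparisons. ECML PKDD, 2016.
- J. Katz-Samuels, G. Blanchard, C. Scott. Decontamination of mutual contamination models. JMLR, 2019.
- J. Lee, E. Kennedy. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135, 2026.
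- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Relat. Fields, 1999.
- Z. Lipton, Y.-X. Wang, A. Smola. Detecting and correcting for label shift with black box predictors. ICML, 2018.
- N. Lu, G. Niu, A. Menon, M. Sugiyama. On the minimal supervision for training any binary classifier from only unlabeled data. ICLR, 2019.
- N. Lu, S. Lei, G. Niu, I. Sato, M. Sugiyama. Binary classification from multiple unlabeled datasets via surrogate set classification. ICML, 2021.
- A. Menon, B. van Rooyen, C. S. Ong, R. Williamson. Learning from corrupted binary labels via class-probability estimation. ICML, 2015.
- M. Roberts, P. Mani, S. Garg, Z. Lipton. Unsupervised learning under latent label shift. NeurIPS, 2022.
- K. Shiku, S. Matsuo, D. Suehiro, R. Bise. Learning from majority label: A novel problem in multi-class multiple-instance learning. arXiv:2509.04023, 2025.
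- G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.
- Y. Tang, N. Lu, T. Zhang, M. Sugiyama. Multi-class classification from multiple unlabeled datasets with partial risk regularization. ACML, 2022.
- K. Tian, W. Kong, G. Valiant. Learning populations of parameters. NeurIPS, 2017.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- R. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. ICML, 2019.
- Z. Wei, S. Shu, Y. Cao, H. Wei, B. An, L. Feng. Consistent multi-class classification from multiple unlabeled datasets. ICLR, 2024.
- Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist., 2019.
- Y. Wu, X. Xia, J. Yu, B. Han, G. Niu, M. Sugiyama, T. Liu. Making binary classification from multiple unlabeled datasets almost free of supervision. arXiv:2306.07036, 2023.
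- Z. Xie, Y. Liu, M. Li. AUC optimization from multiple unlabeled datasets. AAAI, 2024.

## A Proof of Lemma 3.1

For a group of sets, define

$$\widehat\Sigma=\frac1{m_0}\sum_i\theta^{(i)}\theta^{(i)\top},\qquad D=\sup_{h,h'\in\mathcal H}\big\|\widehat S(h,h')-C(h)^\top\widehat\Sigma\, C(h')\big\|.$$

Given the priors, the pairs of points are independent and $\widehat S(h,h')$ has mean $C(h)^\top\widehat\Sigma C(h')$. Its entries are empirical frequencies of product sets. These sets form a class of VC dimension $O(d)$, since they are pairwise intersections from two classes of dimension at most $d$ (Blumer et al., 1989).

For $N$ independent observations and a class of VC dimension $v$, the expected uniform deviation of frequencies from their means is $O(\sqrt{v/N})$. This is the standard symmetrization and chaining bound (Vershynin, 2018, Section 8.3), which does not need identical distributions. Hence $\mathbb ED\lesssim\sqrt{d/(mn)}$.

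The ball in (A1) spans $\mathbb R^k$, so $\mathbb E\widehat\Sigma\succeq2\sigma_0I$ for a constant $\sigma_0>0$. Since $\|\theta\|\le1$, we also have $\widehat\Sigma\preceq I$ and $\mathbb E\|\widehat\Sigma-\mathbb E\widehat\Sigma\|^2\le1/m_0$. With Chebyshev's inequality, we obtain

$$\mathbb ED\lesssim\sqrt{d/(mn)},\qquad \Pr(\widehat\Sigma\not\succeq\sigma_0I)\lesssim1/m. \tag{4}$$

Suppose $\widehat\Sigma\succeq\sigma_0I$ and $D\le\sigma_0\gamma^2/4$. Comparing $h_0$ with the classifier in (A2) gives

$$\sigma_{\min}(C_0)^2\ge\sigma_{\min}(C_0^\top\widehat\Sigma C_0)\ge\sigma_0\gamma^2-2D\ge\sigma_0\gamma^2/2=:\gamma_0^2 .$$

Eq. (4) and Markov's inequality bound the probability of the complementary event. ∎

## B Proofs for the Dominant-Class Method

### B.1 Proof of Lemma 3.2

Let $A_1,\dots,A_k$ be the columns of $C_0W$. They have bounded norm and sum to zero. For $j\ne l$, decompose

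$$A_j-A_l=\alpha_{jl}(e_j-e_l)+\beta_{jl},\qquad \beta_{jl}\perp e_j-e_l .$$

Note that $\alpha_{jl}=\alpha_{lj}$.

Choose a small relatively open ball $B$ in the wall $\{\theta\in\Delta:\theta_j=\theta_l\}$, and a constant $s_0>0$, with the following property. Every point $\theta=\omega+s(e_j-e_l)$ with $\omega\in B$ and $|s|\le s_0$ lies in the ball of (A1), and its two largest coordinates are $j$ and $l$. It suffices to center $B$ at $u+c(e_j+e_l-2u)$ for a small constant $c>0$.

On this cylinder, the dominant class is $j$ for $s>0$ and $l$ for $s<0$. Also, $\theta^\top(A_j-A_l)=2\alpha_{jl}s+\beta_{jl}^\top\omega$. So, for $s\neq0$, the point $\theta$ is counted in $\operatorname{err}(W)$ whenever

$$s\,(2\alpha_{jl}s+\beta_{jl}^\top\omega)\le0 .$$

If some $\alpha_{jl}\le0$, then for each $\omega$ this holds on at least half of $[-s_0,s_0]$. Hence $\operatorname{err}(W)\gtrsim1\ge\|W-W^\star\|$, as required.

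Otherwise all $\alpha_{jl}$ are positive. The inequality then holds on an interval of length $\min\{s_0,|\beta_{jl}^\top\omega|/(2\alpha_{jl})\}\gtrsim|\beta_{jl}^\top\omega|$. Therefore

$$\operatorname{err}(W)\gtrsim\int_B|\beta_{jl}^\top\omega|\,d\omega\gtrsim\|\beta_{jl}\|.$$

The last step holds because $B$ spans $(e_j-e_l)^\perp$, so the integral defines a norm on that space.

For distinct $i,j,l$, add the decompositions for $(j,l)$, $(l,i)$ and $(i,j)$. The left sides cancel, and the $l$-th coordinate gives $|\alpha_{jl}-\alpha_{li}|\lesssim\operatorname{err}(W)$. So all $\alpha_{jl}$ are within $O(\operatorname{err}(W))$ of $\alpha:=\alpha_{12}>0$.

Averaging $A_j-A_l$ over $l\in[k]$ now gives $\|A_j-\alpha(e_j-u)\|\lesssim\operatorname{err}(W)$. That is, $\|C_0W-\alpha\Pi\|\lesssim\operatorname{err}(W)$. Multiplying by $C_0^{-1}$ yields $\|W-(\alpha/\lambda)W^\star\|\lesssim\operatorname{err}(W)$. Finally, $\|W\|=\|W^\star\|$ and $\alpha>0$ imply $\|W-W^\star\|\le2\|W-(\alpha/\lambda)W^\star\|$. ∎

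### B.2 Proof of Lemma 3.3

**Legendre polynomials.** We use the following classical facts (Szegő, 1975):

$$\int_0^1p_ip_j=\frac{\mathbb 1\{i=j\}}{2j+1},\qquad \max_{[0,1]}|p_j|=1,\qquad p_j(1+z)=\sum_{i=0}^j\binom ji\binom{j+i}iz^i .$$

The coefficient of $z^i$ equals $\prod_{a=0}^{i-1}(j-a)(j+1+a)/(i!)^2$. For $j<L$ it is at most $L^{2i}/(i!)^2$. Hence, for $j<L$ and $z\ge0$,

$$1\le p_j(1+z)\le e^{L^2z},\qquad p_j(2)\le e^{2L}. \tag{5}$$

Since $K_L$ is a convex combination of these $p_j$, it satisfies the same bounds. Moreover, $q_i\ge0$, $\sum_iq_i=K_L(2)^2\le e^{4L}$, and $\int_0^1K_L^2=L^{-2}$.

**Block majorities.** We have $\varphi(0)=0$ and $\varphi(1)=1$. Differentiating the binomial tail gives

$$\varphi'(x)=c_b(1-x^2)^{(b-1)/2},\qquad c_b=\frac b{2^{b-1}}\binom{b-1}{(b-1)/2}\in\big[\tfrac12\sqrt b,\sqrt b\,\big].$$

For $x,z\ge0$ we have $1-(x+z)^2\le(1-x^2)(1-z^2)$. So for $x\in[0,1]$,

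$$1-\varphi(x)=\int_0^{1-x}\varphi'(x+z)\,dz\le\varphi'(x)\int_0^1(1-z^2)^{(b-1)/2}dz=\frac{\varphi'(x)}{c_b}. \tag{6}$$

**Part 1.** The blocks are independent, so $g=(1-\varphi)K_L(1-\varphi)^2\ge0$. For $x\le0$ we have $\varphi(x)\le0$, and Eq. (5) gives $g(x)\ge1$. By Eq. (6) and the substitution $s=1-\varphi(x)$,

$$\int_0^1g\le\frac1{c_b}\int_0^1K_L(s)^2ds\le2\delta .$$

For $x\in[-\delta,0]$ we have $0\le-\varphi(x)\le\sqrt b\,\delta=L^{-2}$, so $g(x)\le2e^2$ by Eq. (5). Thus $\int_{-\delta}^1g\le(2+2e^2)\delta\le17\delta$.

**Part 2.** Eq. (1) gives $|G|\le2e^{4L}\,\mathbb 1\{V_0=-1\}$, and $\Pr(V_0=-1)=(1-\varphi(x))/2$. Integrating Eq. (6) gives $\int_0^1(1-\varphi)\le1/c_b\le2L^2\delta$. ∎

### B.3 Proof of Lemma 3.4

**The parameters.** We first show that

$$\delta\lesssim\psi(m_0,n)\lesssim\psi(m,n),\qquad m_0\delta\gtrsim e^{10L}. \tag{7}$$

Put $\tau=m_0/\sqrt n$. If $\tau\le1$, then $L=1$ and $b\asymp m_0^2$, so $\delta\asymp1/m_0$ and Eq. (7) holds.

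If $\tau>1$, then $b\asymp n/L$ and $\delta\asymp n^{-1/2}L^{-3/2}$. This is of the order of the second or third term of $\psi(m_0,n)$, according to which expression defines $L$. Also $e^{12L}\le e^{12}(2+\tau)\lesssim\tau$. Hence $m_0\delta\gtrsim e^{12L}L^{-3/2}\ge e^{10L}$.

It remains to prove $\mathbb E\|\widehat W-W^\star\|\lesssim\delta$. Since $\mathcal W$ is bounded, we may assume that $\delta$ is below a small constant.

**Means.** Write $\rho(W)=\|W-W^\star\|$. Because $\theta^\top C_0$ is a probability vector,

$$M_l(W,\theta)\ge\lambda(\theta_{t(\theta)}-\theta_l)-2\rho(W). \tag{8}$$

Lemmas 3.2 and 3.3 give $\mathbb E\ell(W)\ge\operatorname{err}(W)\gtrsim\rho(W)$.

Choose $W^\circ\in\mathcal N$ with $\rho(W^\circ)\le\delta/2$. By Eq. (8), its margins are at least $-\delta$. For fixed $t\ne l$, consider the linear function $\theta\mapsto\theta^\top C_0W^\circ(e_t-e_l)$. Its gradient along $\Delta$ is within $O(\delta)$ of $\lambda(e_t-e_l)$, so by (A1) its law under $\mu$ has a bounded density. Summing over $t$ and $l$ gives

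$$\mathbb E\ell(W^\circ)\lesssim\int_{-\delta}^1g\lesssim\delta .$$

**Second moments.** Each variable $\lambda(\theta_t-\theta_l)$ also has a bounded density. Split according to whether it lies in $[0,2\rho(W)]$ or exceeds $2\rho(W)$. Lemma 3.3 and Eq. (8) then give

$$\mathbb E\ell(W)^2\lesssim e^{8L}\Big(\rho(W)+\int_0^1(1-\varphi)\Big)\lesssim e^{10L}(\rho(W)+\delta).$$

**Concentration.** Let $j_0$ be a sufficiently large integer constant, and suppose $\rho(W)\ge j_0\delta$. Then $\ell(W)-\ell(W^\circ)$ has mean $\gtrsim\rho(W)$, variance $\lesssim e^{10L}\rho(W)$, and absolute value $\lesssim e^{4L}$. These differences are i.i.d. across sets. If $\widehat W=W$, their average is nonpositive. Bernstein's inequality and Eq. (7) give

$$\Pr(\widehat W=W)\le\exp\big(-c\,m_0e^{-10L}\rho(W)\big)\le\exp(-c'\rho(W)/\delta)$$

for constants $c,c'>0$. By a volume comparison, at most $(4j+5)^{k^2}$ points of $\mathcal N$ have $\rho(W)<(j+1)\delta$. Therefore

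$$\mathbb E\rho(\widehat W)\le j_0\delta+\sum_{j\ge j_0}(j+1)\delta\,(4j+5)^{k^2}e^{-c'j}\lesssim\delta .\qquad∎$$

### B.4 Proof of Theorem 3.5

Let $\widehat\Sigma$ and $D$ refer to the third group. The excess risk is at most one. By Lemma 3.1 and Eq. (4), we may therefore restrict to the event that $\sigma_{\min}(C_0)\ge\gamma_0$ and $\widehat\Sigma\succeq\sigma_0I$.

Put $N_\lambda=\lambda\Pi+J$ and $\xi=D+\|\widehat W-W^\star\|$. Since $C_0\mathbf 1=\mathbf 1$, we have $W^\star+J=C_0^{-1}N_\lambda$. Thus, uniformly in $h$,

$$\widehat S(h_0,h_0)(\widehat W+J)=C_0^\top\widehat\Sigma N_\lambda+O(\xi),\qquad \widehat S(h_0,h)=C_0^\top\widehat\Sigma\, C(h)+O(\xi).$$

The least singular value of $C_0^\top\widehat\Sigma N_\lambda$ is at least $\gamma_0\sigma_0\min\{\lambda,1\}$. If $\xi$ is below a small constant, the inverse in Eq. (3) exists. The objective is then uniformly within $O(\xi)$ of

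$$\operatorname{tr}\big[N_\lambda^{-1}C(h)\big]=1+\frac{\operatorname{tr}C(h)-1}\lambda=1+\frac{k-1}\lambda-\frac k\lambda R(h).$$

Here we used $N_\lambda^{-1}=\Pi/\lambda+J$ and $\operatorname{tr}(JC(h))=1$. It follows that $\mathcal E(\widehat h)\lesssim\xi$. This inequality is trivial for larger $\xi$. Taking expectations and applying Eq. (4) and Lemma 3.4 completes the proof. ∎

### B.5 Proof of Corollary 3.6

Only the second group uses annotations. With the new tuning, Eq. (7) gives $\delta\lesssim\psi(m',n)$ and $m_0\delta\ge m'\delta\gtrsim e^{10L}$.

Since $|\ell|\lesssim e^{4L}$, wrong reports change the first two moments of $\ell(W)$ by $O(e^{8L}/m')=O(\delta)$. After increasing $j_0$, the concentration step in Appendix B.3 is unchanged. This proves the first claim.

For majority labels, Hoeffding's inequality and (A1) bound the probability of a wrong report by

$$\sum_{t\ne l}\mathbb E\exp\big(-n(\theta_t-\theta_l)^2/2\big)\lesssim n^{-1/2}.$$

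Take $m'=\min\{m_0,\lceil\sqrt n\,\rceil\}$. ∎

## C Proofs of the Lower Bounds

In Appendices C.1–C.3, constants depend only on $k$.

### C.1 Two Instances with Different Bayes Classifiers

Define baseline distributions as follows. Put $\beta_1=\beta_2=1/8$, and $\beta_j=1/16$ for $j\ge3$. The distribution $P_j$ places mass $3/4$ on $a_j$ and mass $\beta_j$ on $a'_1$, and spreads the remainder uniformly over $a_1,\dots,a_k$. Every mixture $P_\theta$ gives mass at least $1/(16k)$ to each of these $k+1$ points.

For $s\in\{1,2\}$ and $0<\varepsilon\le1/9$, *instance $s$* replaces $P_s$ by $(1-\varepsilon)P_s+\varepsilon P_3$ and keeps the other classes.

In instance $s$, each class $j$ has mass at least $2/3$ on $a_j$. The Bayes classifier predicts $j$ at $a_j$ and $3-s$ at $a'_1$. It is realized in $\mathcal H$, and it witnesses (A2). Any other prediction at $a'_1$ costs at least $\varepsilon/(16k)$.

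In instance $s$, a set with prior $\theta$ is sampled from the baseline mixture $P_{T\theta}$, where

$$T\theta=\theta+\varepsilon\theta_s(e_3-e_s).$$

The map $T$ sends $\Delta$ into itself and has Jacobian $1-\varepsilon$ on the affine hull of $\Delta$. Both $T$ and $T^{-1}$ move points of $\Delta$ by at most $2\varepsilon$.

Let $Q_0$ be the joint law of one set and its ranking, under the baseline distributions and $\mu=U$. Let $Q_{s,\mu}$ be the corresponding law in instance $s$ with prior distribution $\mu$.

**Lemma C.1.** *For each $s\in\{1,2\}$, the following hold.*

1. *$\mathrm{TV}(Q_{s,U},Q_0)\lesssim\varepsilon$.*
2. *Let $1\le L\le n+1$ be an integer, and let $\varepsilon\le c\,n^{-1/2}L^{-3/2}$ for a sufficiently small constant $c$. Then there is a distribution $\mu$ with $1/2\le d\mu/dU\le2$ such that $\mathrm{TV}(Q_{s,\mu},Q_0)\lesssim\varepsilon e^{-L}$. If $L=n+1$, then $Q_{s,\mu}=Q_0$.*

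### C.2 Proof of Lemma C.1

We may assume that $\varepsilon$ is below a small constant. Fix a ranking. Let $\Omega\subset\Delta$ be the closed simplex of priors with this ranking, and let $o$ be its centroid. On the affine hull of $\Delta$, define the gauge

$$\Gamma(y)=\inf\{a>0:y-o\in a(\Omega-o)\}.$$

Then $\Omega=\{\Gamma\le1\}$, and $\Gamma$ is Lipschitz with a constant $c_k$. Put $\eta=2c_k\varepsilon$. The displacement bounds for $T$ and $T^{-1}$ give

$$\{\Gamma\le1-\eta\}\subset T\Omega\subset\{\Gamma\le1+\eta\}. \tag{9}$$

So the signed measure $\nu=(\mathbb 1_\Omega-\mathbb 1_{T\Omega})U$ is supported on $\Delta\cap\{|\Gamma-1|\le\eta\}$. Its total variation norm satisfies

$$\|\nu\|_1\le\big((1+\eta)^{k-1}-(1-\eta)^{k-1}\big)U(\Omega)\lesssim\varepsilon .$$

**Part 1.** The map $T$ carries $\mathbb 1_\Omega U$ to $(1-\varepsilon)^{-1}\mathbb 1_{T\Omega}U$. These two measures differ by $O(\varepsilon)$ in total variation, and hence so do the corresponding mixtures of $P_y^{\otimes n}$. Sum over the $k!$ rankings.

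**Part 2.** We replace $\nu$ by a measure inside $T\Omega$ that has a small density and the same low-degree moments.

*Step 1: a reproducing kernel.* Set

$$w=\frac1{8e^3}\sqrt{\frac L{ekn}}\le\frac14 .$$

Take $c$ small enough that $\eta\le w/(2^{k+2}eL^2)$. On the interval $Z=[2\eta,2\eta+w]\subset[0,2w]$, define

$$\kappa(z)=\frac1w\sum_{j=0}^{L-1}(2j+1)\,p_j\Big(1+\frac{2\eta}w\Big)\,p_j\Big(1-\frac{z-2\eta}w\Big).$$

By orthogonality and Eq. (5),

$$\int_Z\kappa(z)f(z)\,dz=f(0)\ \text{ for all polynomials $f$ of degree}<L,\qquad |\kappa|\le\frac{eL^2}w. \tag{10}$$

*Step 2: moving $\nu$ inward.* Let $H_z(y)=y+z(o-y)$, so that $\Gamma(H_zy)=(1-z)\Gamma(y)$. Writing $\#$ for pushforward, define

$$\widetilde\nu=\int_Z\kappa(z)\,(H_z)_\#\nu\,dz .$$

By Eq. (10), $\widetilde\nu$ has the same total mass as $\nu$. It is supported where $\Gamma\le(1+\eta)(1-2\eta)\le1-\eta$, hence inside $T\Omega$ by Eq. (9).

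The density of $(H_z)_\#\nu$ with respect to $U$ is at most $(1-z)^{-(k-1)}\le2^{k-1}$ in absolute value. It vanishes at $y$ unless $|\Gamma(y)-1+z|\le\eta$. For fixed $y$, this confines $z$ to an interval of length $2\eta$. Therefore

$$\Big|\frac{d\widetilde\nu}{dU}\Big|\le2^{k-1}\cdot\frac{eL^2}w\cdot2\eta\le\frac14 .$$

*Step 3: the prior distribution.* The measure $\pi_\Omega=\mathbb 1_{T\Omega}U+\widetilde\nu$ is supported on $T\Omega$, has density in $[3/4,5/4]$ there, and has mass $U(\Omega)$. Define

$$\mu=\sum_\Omega(T^{-1})_\#\pi_\Omega,$$

where the sum is over all rankings. This is a probability measure. Its density lies between $\frac34(1-\varepsilon)$ and $\frac54(1-\varepsilon)$, and hence in $[1/2,2]$.

*Step 4: indistinguishability.* On the event that the ranking is the one defining $\Omega$, the sample has subprobability law $\int P_y^{\otimes n}d\pi_\Omega(y)$ under $Q_{s,\mu}$, and $\int_\Omega P_y^{\otimes n}dU(y)$ under $Q_0$. Since $\pi_\Omega-\mathbb 1_\Omega U=\widetilde\nu-\nu$, their difference is $\int E_y\,d\nu(y)$, where

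$$E_y=\int_Z\kappa(z)P_{H_zy}^{\otimes n}\,dz-P_y^{\otimes n}.$$

Fix $y\in\Delta$ and let $f=dP_o/dP_y-1$. Under $P_y$, the function $f$ has mean zero and second moment at most $16k$. We have

$$\frac{dP_{H_zy}^{\otimes n}}{dP_y^{\otimes n}}=\prod_{v=1}^n(1+zf(x_v))=\sum_{j=0}^nz^jF_j,$$

where $F_j$ is the $j$-th elementary symmetric polynomial in $f(x_1),\dots,f(x_n)$. Its monomials are orthogonal under $P_y^{\otimes n}$. So for $j\ge L$,

$$\mathbb EF_j^2\le\binom nj(16k)^j\le(16ekn/L)^j .$$

By Eq. (10), all terms with $j<L$ cancel in $E_y$. By the choice of $w$,

$$\|E_y\|_1\le eL^2\sum_{j=L}^n(2w)^j\Big(\frac{16ekn}L\Big)^{j/2}=eL^2\sum_{j=L}^ne^{-3j}\lesssim e^{-L}.$$

The sum is empty when $L=n+1$. Integrating against $|\nu|$ and summing over rankings proves the lemma. ∎

### C.3 Proof of Theorem 4.1

**The term $\psi$.** Let $c_0$ be a small constant. We apply Lemma C.1 in two ways.

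- In part 1, take $\varepsilon=c_0/m$.
- In part 2, take $L=\min\{\lceil\log(2+m/\sqrt n)\rceil,\,n+1\}$ and $\varepsilon=c_0n^{-1/2}L^{-3/2}$. Then either $L=n+1$ or $m\varepsilon e^{-L}\le c_0$.

In each case, the law of all $m$ annotated sets in either instance is within total variation $1/4$ of $Q_0^{\otimes m}$. The two instances are therefore within $1/2$ of each other, and both satisfy (A1).

Their Bayes classifiers disagree at $a'_1$. In one of the instances, the learner thus differs from the Bayes classifier at $a'_1$ with probability at least $1/4$. This gives $\mathbb E\,\mathcal E(\widehat h)\ge\varepsilon/(64k)$. The larger of our two choices of $\varepsilon$ is $\gtrsim\psi(m,n)$.

**The term $\sqrt{d'/(mn)}$.** This is the usual Assouad argument (Tsybakov, 2009, Section 2.7), and it applies even if all priors and labels are revealed.

Let $\mu=U$ and $\varepsilon\le1/2$. For $\sigma\in\{1,2\}^{d'}$, give $a'_i$ mass $(1+\varepsilon)/(8d')$ under class $\sigma_i$, mass $(1-\varepsilon)/(8d')$ under class $3-\sigma_i$, and no mass under the other classes. Put the remaining mass of class $j$ on $a_j$. Both assumptions hold, and the Bayes classifier is realized in $\mathcal H$.

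Any prediction other than $\sigma_i$ at $a'_i$ costs at least $\varepsilon/(4kd')$. Changing one $\sigma_i$ changes the law of the fully revealed data by $O(mn\varepsilon^2/d')$ in Kullback–Leibler divergence.

Take $\varepsilon=c_0\min\{1,\sqrt{d'/(mn)}\}$. By Pinsker's inequality, neighboring instances are within total variation $1/2$. For uniformly random $\sigma$, the learner then errs at each $a'_i$ with probability at least $1/4$. The average excess risk is at least $\varepsilon/(16k)$.

Taking the larger of the two lower bounds proves the theorem. ∎

### C.4 Proof of Corollary 4.2

A ranking determines the dominant class, so the first claim follows from Theorems 3.5 and 4.1. When $m<3$ or $n<2$, the upper bound is trivial because $\psi\gtrsim1$. The quantity $\mathfrak M(m,n)$ is nonincreasing in $m$, and letting $m\to\infty$ gives the error floor.

For the budget, the choice $m\asymp N^{1/3}$ and $n\asymp N^{2/3}$ gives the upper bound. Conversely, let $mn\le N$ and $\tau=m/\sqrt n$.

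- If $\tau\le1$, then $m^3=\tau^2mn\le N$, so $\psi\ge N^{-1/3}$.
- If $\tau>1$, then $\tau n^{3/2}\le N$, so $\psi\ge N^{-1/3}\tau^{1/3}/\log^{3/2}(2+\tau)\gtrsim N^{-1/3}$.

In both cases $\sqrt{d/(mn)}\ge\sqrt{d/N}$. ∎

## D Proof of Proposition 4.3

For a small $a>0$ depending only on $k$, let

$$v=\frac1{4k}\big(1+a,\ 1-a,\ 1,\dots,1,\ -(k-1)\big),$$

and let $v'$ be obtained by swapping the first two coordinates. Consider the class-conditional distributions $P_j(\{1\})=1/2+v_j$ and $P'_j(\{1\})=1/2+v'_j$. At $x=1$, their Bayes classifiers predict 1 and 2, respectively. Any other prediction costs at least $a/(4k^2)$.

For each nonempty proper subset $S\subset[k]$, put $z_S=\mathbf 1_S-|S|u$. The numbers $v^\top z_S$ and $v'^\top z_S$ are both positive if $k\notin S$, and both negative otherwise.

In $\mathbf 1^\perp$, the vectors with a given ranking form a simplicial cone. Its generators are the $k-1$ vectors $z_S$ for which $S$ is an initial segment of that ranking. Define $\Phi$ to be linear on each cone, with

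$$\Phi z_S=\frac{v^\top z_S}{v'^\top z_S}\,z_S .$$

Then $\Phi$ maps each cone bijectively onto itself and satisfies $v'^\top\Phi z=v^\top z$. Each of its linear pieces tends to the identity as $a\to0$.

Let $\mu$ be uniform on $u+(2/3)^{1/(k-1)}(\Delta-u)$. This set lies in the relative interior of $\Delta$ and contains a neighborhood of the ball of radius $1/(2k)$ about $u$. The density of $\mu$ on it is $3/2$. Let $\mu'$ be the law of $\theta'=u+\Phi(\theta-u)$ for $\theta\sim\mu$. For sufficiently small $a$, both distributions satisfy (A1).

The vectors $\theta$ and $\theta'$ have the same ranking, and $P_\theta=P'_{\theta'}$. So the two instances generate identically distributed data for every $m$ and $n$. On one of them, any learner has expected excess risk at least $a/(8k^2)$. ∎
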